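# The optimal constant 3 − 2√2 for Newton's method on real polynomial systems, with no bound on the dissipative terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yakoubsohn proved that Newton's method converges for a real polynomial system if the Taylor coefficients at the starting point obey a geometric bound of ratio at most $0.162434\ldots$. A theorem of Wang and Han raises the ratio to $3-2\sqrt2$, which is best possible. We show that a whole class of coefficients needs no bound. Normalize the system so that its Jacobian at the starting point is the identity, or is diagonally dominant with margin one. Call *dissipative* the odd powers of the $i$-th unknown that occur in the $i$-th equation with a positive coefficient. If the row sums of the absolute values of the other nonlinear coefficients obey the bound with ratio at most $3-2\sqrt2$, then the undamped Newton sequence converges to a simple zero, however large the dissipative terms are. We give error bounds and a ball of uniqueness. Neither the constant nor the class of exempt monomials can be enlarged.

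**Keywords:** Newton's method, point estimates, polynomial systems, dissipative terms.

**AMS subject classification:** 65H10.

## 0. Introduction

Let $P:\mathbb R^n\to\mathbb R^n$ be a polynomial map of degree at most $d$, with $d\ge2$, and let $x^0\in\mathbb R^n$ with $P(x^0)\ne0$. We study the sequence
$$x^{p+1}=x^p-DP(x^p)^{-1}P(x^p).$$
We use the max-norm unless otherwise stated, and write $x_+=\max(x,0)$.

Choose a matrix $M$ such that $A=M\,DP(x^0)$ satisfies
$$A_{ii}-\sum_{j\ne i}|A_{ij}|\ge1,\qquad 1\le i\le n. \tag{1}$$
The standard choice is $M=DP(x^0)^{-1}$, which gives $A=I$. Write
$$F(z):=M\,P(x^0+z)=Az+\phi(z)-b-g(z). \tag{2}$$
Here $\phi(z)=(\phi_1(z_1),\dots,\phi_n(z_n))$, and each $\phi_i$ is a combination of the odd powers $z_i^3,z_i^5,\dots$ of degree at most $d$, with nonnegative coefficients. We call $\phi$ the *dissipative part*. The map $g$ contains the other terms of degree at least two, with arbitrary signs and couplings.

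Put $\beta=\|b\|$. Let $\sigma_m$ be the maximum over $i$ of the sum of the absolute values of the coefficients of degree $m$ in $g_i$.

**Main theorem.** *Let $h_*=3-2\sqrt2=0.171572\ldots$ and $0<h\le h_*$. Assume (1), (2) and*
$$\sigma_m\,\beta^{m-1}\le h^{m-1},\qquad 2\le m\le d. \tag{3}$$
*No bound is imposed on $\phi$. Put $r=(1+1/\sqrt2)\beta$.*

1. *The Newton sequence is well defined, satisfies $\|x^p-x^0\|\le r$, and converges to a simple zero $x^*$ of $P$.*

2. *Put*
$$\kappa=\sum_{m=2}^d m\Big(\frac{hr}{\beta}\Big)^{m-1},\qquad \delta=\frac{1-\kappa}{2\max_iA_{ii}},\qquad K=\max\big(1,\max_i\phi_i'(r)\big),$$
*and $\tau=2\lceil d\log(2K/\delta)\rceil+2$. Then $\kappa<h/h_*$, and for $p\ge1$,*
$$\|x^p-x^*\|\le\beta(1-\delta)^{\lfloor (p-1)/\tau\rfloor},\qquad \|x^{p+1}-x^*\|\le\frac{dK}{(1-\kappa)r}\,\|x^p-x^*\|^2 .$$

3. *Let $l^+$ be the largest positive root of $\Lambda(t)=t-\beta-\sum_m\sigma_mt^m$, with $l^+=\infty$ if $g=0$. Then $l^+>r$, and $x^*$ is the only real zero of $P$ with $\|x-x^0\|<l^+$.*

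Yakoubsohn [13] assumes
$$\frac1{m!}\,|||D^mP(x^0)|||\;\|DP(x^0)^{-1}\|^m\,\|P(x^0)\|^{m-1}\le h^{m-1},\qquad h\le h_0=0.162434\ldots,$$
where $|||D^mP(x^0)|||/m!$ is the largest row sum of the absolute values of the Taylor coefficients of degree $m$. This implies (3) for $M=DP(x^0)^{-1}$, so the main theorem contains his convergence criterion.

The larger constant is not new by itself. Smale [9] introduced the point estimate $\alpha(P,x^0)$, and Wang and Han [12] proved that $\alpha\le3-2\sqrt2$ is the sharp condition for convergence. Their theorem gives our convergence statement when $\phi=0$ and $A=I$. It is an instance of Kantorovich's majorant principle [5], developed further in [3, 11] and surveyed in [6].

These criteria bound the nonlinearity in norm, so each of them fails once $\phi$ is large. The same is true of the recent existence test in [7], which sums the absolute values of all coefficients. Our contribution is that $\phi$ can be deleted from the hypothesis **with no loss in the optimal constant**. Example 5.2 gives systems satisfying (3) for which the classical criteria fail in every norm, at $x^0$ and at any prescribed number of subsequent iterates.

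Large nonlinearities are also allowed in the monotone Newton theory of Baluev [1] and Ortega and Rheinboldt [8]. That theory requires convexity and inverse-positive Jacobians, and (3) implies neither. For one equation, Kahan [4] and Thorlund-Petersen [10] go beyond convexity; the latter covers sums of increasing convex and concave functions. For nonconvex diagonal nonlinearities in several variables, Casulli and Zanolli [2] use a nested iteration in place of Newton's method.

Two limitations should be stated. First, we measure $g$ by coefficient sums, as in [13]. For $n>1$ the operator norms used in [11, 12] can be smaller, and we do not claim to contain those versions. Second, the onset of quadratic convergence depends on the size of $\phi$, and Example 5.2 shows that it must.

The usual proof majorizes each Newton step by a step of a scalar model. That fails here, because a dissipative term can push a coordinate backwards long after the model has almost converged. We keep the Wang–Han model sequence, but replace step majorization by linear inequalities on the whole history of each coordinate.

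Section 1 contains elementary estimates. Sections 2, 3 and 4 prove the three parts of the theorem, and Section 5 proves optimality.

## 1. Preliminary lemmas

Put
$$c=\sqrt2-1,\qquad \theta=1-c,\qquad \rho=\theta/2,\qquad \mu_m=\rho^{m-1}\quad(m\ge2).$$
Then $h_*=\theta\rho$, and
$$\sum_{m\ge2}\mu_m=c,\qquad \sum_{m\ge2}m\mu_m=1,\qquad \sum_{m>m_0}\mu_m=\sqrt2\,\rho^{m_0}.$$
Define increasing sequences $t_k$, $u_k$, $v_k$ by
$$w_k=\frac1{2^k\sqrt2-c},\qquad t_k=1-w_k,\qquad u_k=1-cw_{k-1}=\theta+ct_{k-1},\qquad v_k=1-\tfrac89w_k .$$
We have $t_0=0$, $t_1=u_1=\theta$ and $w_k=w_{k-1}/(2+cw_{k-1})$. Hence
$$cw_{k-1}\le w_k\le\tfrac12w_{k-1},\qquad t_k\le u_k,\qquad v_{k-1}\le t_k-\tfrac79w_k. \tag{4}$$
Also $u_1\le v_1$ and $u_2\le v_2$.

For real $x,y$, let $L_m(x,y)=x^m+mx^{m-1}(y-x)$. For $0\le x\le1$, let $\Gamma(x,y)=\theta+\sum_{m\ge2}\mu_mL_m(x,y)$. Set
$$T_{k,m}=L_m(t_{k-1},t_k),\qquad U_{k,m}=L_m(u_{k-1},u_k),\qquad V_{k,m}=L_m(v_{k-1},v_k).$$

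**Lemma 1.1.** *For $k\ge1$ we have $\Gamma(t_{k-1},t_k)=t_k$. For $l\ge2$,*
$$u_l-\Gamma(u_{l-1},u_l)\ge0.39\cdot8^{-l},\qquad v_l-\Gamma(v_{l-1},v_l)\ge0.042\cdot8^{-l}.$$

*Proof.* Summing the geometric series gives $\Gamma(1-\omega,1-\omega)=1-\omega+2c\omega^2/(1+c\omega)$. Linearizing in $\omega$, we obtain
$$1-\omega'-\Gamma(1-\omega,1-\omega')=\frac{2c\omega}{(1+c\omega)^2}\big(\omega-(2+c\omega)\omega'\big).$$
Take $\omega=sw_{j-1}$ and $\omega'=sw_j$, with $0<s\le1$. The right side becomes
$$\frac{2c^2s^2(1-s)\,w_j\,w_{j-1}^2}{(1+csw_{j-1})^2}.$$
It vanishes for $s=1$. It is always at least $2\sqrt2\,c^2s^2(1-s)8^{-j}$, because $w_j\ge2^{-j}/\sqrt2$ and $w_{j-1}/(1+cw_{j-1})=2^{1-j}/\sqrt2$. Now take $(s,j)=(c,l-1)$ and $(s,j)=(8/9,l)$. ∎

These margins will absorb the following corrections. Put $\varepsilon_{2,m}=\theta^m(m\theta-2)_+$. For $l\ge3$, put
$$R_{l,m}=U_{l,m}-cu_{l-1}^m,\qquad \varepsilon_{l,m}=(0.486-R_{l,m})_+,\qquad \varepsilon'_{l,m}=(0.403-V_{l,m})_+ .$$

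**Lemma 1.2.** *We have $\sum_m\mu_m\varepsilon_{l,m}\le0.39\cdot8^{-l}$ for $l\ge2$, and $\sum_m\mu_m\varepsilon'_{l,m}\le0.042\cdot8^{-l}$ for $l\ge3$.*

*Proof.* If $x>0$ and $0\le y-x\le s(1-x)$, the numbers $x^{m-1}(sx+m(y-x))$ are nonincreasing in $m$. By (4) this applies to $R_{l,m}$, with $s=\theta$, and to $V_{l,m}$, with $s=1$. Both are positive. Note also that $8\rho^2<1$.

Consider the first sum.

- For $l=2$, it equals $\theta\sum_{m\ge4}h_*^{m-1}(m\theta-2)<0.0017$.
- For $l=3$, the values $R_{3,4},\dots,R_{3,7}$ exceed $0.486$, $0.446$, $0.406$, $0.366$. The sum is at most $0.04\rho^4+0.08\rho^5+0.12\rho^6+0.486\sqrt2\rho^7<6.8\cdot10^{-4}$.
- For $l=4$, we have $R_{4,8}>0.487$. The sum is at most $0.486\sqrt2\rho^8<3.8\cdot10^{-5}$.
- For $l\ge5$, put $x=(2l-1)cw_{l-2}$, so that $x<0.35$. Bernoulli's inequality and (4) give $R_{l,2l-1}\ge(1-x)(\theta+x/2)>0.49$. The sum is at most $0.486\sqrt2\rho^{2l-1}$, which is below $1.1\cdot10^{-5}$ for $l=5$.

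In each case the bound is below $0.39\cdot8^{-l}$.

For the second sum, we have $V_{3,8}>0.417$. Since $v_l\ge\sqrt{v_{l-1}}$, we also have $V_{l,2l+2}\ge v_{l-1}^{2l+2}\ge v_3^{10}>0.42$ for $l\ge4$. The sum is therefore at most $0.403\sqrt2\rho^{2l+2}$, which is below $3.1\cdot10^{-5}$ for $l=3$. This suffices. ∎

We next linearize products. For $x,y\in\mathbb R^m$ and $S\subset\{1,\dots,m\}$, write $x^S=\prod_{j\in S}x_j$ and
$$L_S(x,y)=x^S+\sum_{j\in S}(y_j-x_j)\,x^{S\setminus\{j\}}.$$
Let $L=L_{\{1,\dots,m\}}$. This function is linear in each pair $(x_j,y_j)$. Inequalities, minima and maxima of vectors are componentwise, and a scalar stands for a constant vector.

**Lemma 1.3.**

1. *If $x\ge0$, then $L_S(x,y)$ is nondecreasing in $y$. If $0\le x\le x'\le y'$ and $y\le y'$, then $L_S(x,y)\le L_S(x',y')$.*
2. *For every $W\in\mathbb R^m$, we have $L(x+W,y+W)=\sum_SW^SL_{S^c}(x,y)$.*
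3. *If $0\le x\le y$ and $e\ge0$, then $L(x+e,y)\ge L(x,y)-\sum_{|S|\ge2}(|S|-1)e^Sx^{S^c}$.*
4. *Let $I_1,\dots,I_m\subset[-1,1]$ be intervals of length $\Omega\le1$. The values of $L(x,y)$ with $x_j,y_j\in I_j$ form a set of diameter at most $m\Omega$.*

*Proof.* For (1), the derivatives in $y$ are nonnegative when $x\ge0$, and those in $x$ are nonnegative when $0\le x\le y$.

Part (2) is the expansion of a product. Part (3) follows from
$$L(x+e,y)=\sum_Se^S\big(L_{S^c}(x,y)-|S|x^{S^c}\big)$$
and $L_{S^c}(x,y)\ge x^{S^c}$.

For (4), each point of $I_j$ is a convex combination, with weights depending only on $I_j$, of its translates in $[1-\Omega,1]$ and $[-1,-1+\Omega]$. By multilinearity and symmetry we may take every $I_j=[1-\Omega,1]$. Then $L\le1$ by (1), and
$$1-L\le\sum_j(1-x_j)+\sum_j(x_j-1+\Omega)=m\Omega.\qquad∎$$

Finally, let $\varphi$ be a nonnegative combination of odd powers of degree between $3$ and $d$. Put $\vartheta=1-1/d$. The Newton step for the equation $z+\varphi(z)=\eta$ is
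$$\Psi(z,\eta)=z+\frac{\eta-z-\varphi(z)}{1+\varphi'(z)} .$$

**Lemma 1.4.**

1. *We have $\Psi(z,\eta)=\dfrac{\eta+\varphi'(z)\lambda z}{1+\varphi'(z)}$ for some $\lambda\in[0,\vartheta]$, and $\varphi'(z)\ge0$.*
2. *Let $\eta\ge\eta_->0$, and let $\zeta>0$ solve $\zeta+\varphi(\zeta)=\eta_-$. If $z\ge0$, then $\Psi(z,\eta)\ge\zeta$. If $z\ge\zeta$, then*
$$\Psi(z,\eta)-\zeta\le\max\big(\eta-\eta_-,\ \vartheta(z-\zeta)\big).$$

*Proof.* Part (1) follows from $z(z^k)'-z^k=(1-1/k)z(z^k)'$.

The first claim of (2) follows from the convexity of $\varphi$ on $[0,\infty)$. For $z\ge\zeta$ we have $\varphi(z)-\varphi(\zeta)\ge(z-\zeta)\varphi'(z)/d$. Hence
$$\Psi(z,\eta)-\zeta\le\frac{\eta-\eta_-+\varphi'(z)\,\vartheta(z-\zeta)}{1+\varphi'(z)},$$
which is a convex combination of the two stated quantities. ∎

## 2. Convergence

The matrix $M$ is invertible by (1), so the Newton sequences of $P$ and $F$ correspond to each other. Replace $F(z)$ by $F(rz)/r$. We may then assume
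$$r=1,\qquad \beta=\theta,\qquad \sigma_m\le(h/\theta)^{m-1}\le\mu_m,\qquad \sum_m m\sigma_m\le\kappa .$$
Since $d$ is finite and $\sum m\mu_m=1$, we have $\kappa<h/h_*\le1$. Looking at a coordinate where $|y_i|$ is largest gives
$$\|DF(z)y\|\ge(1-\kappa)\|y\|\qquad\text{for }\|z\|\le1. \tag{5}$$

Let $\Psi_i$ be the map of Lemma 1.4 for $\varphi=\phi_i/A_{ii}$. The Newton iterates start at $z^0=0$ and are characterized by
$$z_i^{p}=\Psi_i(z_i^{p-1},\eta_i^{p}), \tag{6}$$
where
$$\eta_i^{p}=\frac1{A_{ii}}\Big(b_i+g_i(z^{p-1})+Dg_i(z^{p-1})(z^{p}-z^{p-1})-\sum_{j\ne i}A_{ij}z_j^{p}\Big). \tag{7}$$
We construct a class of sequences that is preserved by both (6) and (7).

**Definition.** A real sequence $(z_1,\dots,z_p)$, with the convention $z_0=0$, is *admissible* if for $1\le l\le p$,

- (A1) $|z_l-cz_k|\le\theta+c(t_{l-1}-t_k)_+$ for $0\le k\le p$;
- (A2) $|z_l-z_k|\le\theta$ for $1\le k\le p$;
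- (A3) $|z_l|\le v_l$.

The right side of (A1) equals $u_l-ct_k$ when $k<l$, and equals $\theta$ when $k\ge l-1$.

Admissible sequences of a given length form a compact, convex, symmetric set. Repeating the last term preserves admissibility. Every sequence with values in an interval of length at most $\theta$ containing $0$ is admissible, because $|z_l-cz_k|\le\theta|z_l|+c|z_l-z_k|$.

**Lemma 2.1.** *Let $m\ge2$. Let $z_1,\dots,z_p\in\mathbb R^m$ have admissible coordinate sequences, and put $X_l=L(z_{l-1},z_l)$. Then $X_1=0$, and for $1\le k<l\le p$:*

1. $|X_k-cX_l|\le\theta$;
2. $|X_l-cX_k|\le U_{l,m}-cT_{k,m}+\varepsilon_{l,m}$;
3. $|X_l-X_k|\le\sqrt2$;
4. $|X_l|\le V_{l,m}+\varepsilon'_{l,m}$ *if $l\ge3$.*

*Proof.* Suppose a coordinate sequence has minimum $-a<0$ and maximum $a'>0$. It is a convex combination of its translates by $a$ and by $-a'$, with $z_0=0$ kept fixed. These translates have constant sign, and they are admissible because $a+a'\le\theta$. By multilinearity and symmetry we may therefore assume that all $z_l\ge0$.

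Lemma 1.3(1) then gives
$$X_l\le U_{l,m},\qquad X_l\le V_{l,m}\le1\qquad(l\ge2). \tag{8}$$

*Step 1: lower bounds for $X_l$.* Put $y=\min(z_{l-1},z_l)$ and $e=z_{l-1}-y$. By (A1),
$$0\le e\le\theta(1-y),\qquad z_{k-1},\,z_k\le\theta+cy .$$
Let $N$ count the successes in $m$ independent trials with probabilities $1-y_j$. Lemma 1.3(1) and (3) give
$$X_l\ge\mathbb E\big[(1-N)\theta^N\big],\qquad X_k\le\prod_j(\theta+cy_j)=\mathbb E\,\theta^N .$$
Maximizing over integers $N\ge0$, we obtain
$$-X_l\le2\theta^3<0.403,\qquad X_k-cX_l\le\theta,\qquad cX_k-X_l\le\sqrt2\,\theta^2<0.486. \tag{11}$$
Together with (8), this proves parts 3 and 4 and one half of part 1.

It also proves one half of part 2. For $l\ge3$ we have $T_{k,m}\le u_{l-1}^m$, so
$$cX_k-X_l\le R_{l,m}+\varepsilon_{l,m}\le U_{l,m}-cT_{k,m}+\varepsilon_{l,m}.$$
For $l=2$ we have $U_{2,m}=\theta^m(1+mc)$, so
$$-X_2\le(m-1)\theta^m\le U_{2,m}+\varepsilon_{2,m}.$$

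The two remaining inequalities follow from (8) when $k=1$. Assume from now on that $k\ge2$.

*Step 2: $cX_l-X_k\le\theta$.* Now put $y=\min(z_{k-1},z_k)$ and $e=z_{k-1}-y$. By (A3) and (4), $z_{k-1}\le t_k$. In a coordinate where $e_j>0$, (A1) therefore gives, for every $i\ge k$,
$$z_{i,j}\le1-c(t_k-z_{k,j})\le1-ce_j .$$
The bound $z_{i,j}\le1-ce_j$ is trivial where $e_j=0$. Thus $X_l\le\prod_j(1-ce_j)$.

Let $N$ count the successes in independent trials with probabilities $e_j/\theta$. Since $e_j/\theta\le1-y_j$, Lemma 1.3(3) gives
$$cX_l-X_k\le\mathbb E\big[c(1-c\theta)^N+(N-1)_+\theta^N\big].$$
The bracket is at most $c$ for $N\le1$, is below $0.581$ for $N=2$, is below $0.582$ for $N=3$, and decreases afterwards. As $\theta>0.585$, part 1 is proved.

*Step 3: $X_l-cX_k\le U_{l,m}-cT_{k,m}$.* Define vectors in $\mathbb R^m$ by
$$W=\max(0,\ t_{k-1}-z_{k-1},\ t_k-z_k),\qquad q=t_k-W,$$
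$$s=\min(z_{k-1},q),\qquad e=z_{k-1}-s,\qquad y=u_{l-1}-W,\qquad y'=u_l-W .$$
Then $0\le s\le q\le y\le y'$, $z_k\ge q$ and $t_{k-1}\le s+W\le t_k$.

We claim that $e\le\sqrt\theta\,W$. Consider a coordinate where $e_j>0$. Since $z_{k-1}\le t_k$, the maximum defining $W_j$ must be its third entry, so $z_{k,j}=q_j$. By (A1), (A3) and (4),
$$e_j\le\theta(W_j+w_k),\qquad e_j\le W_j-\tfrac79w_k\le W_j-\sqrt\theta\,w_k .$$
Adding the first inequality to $\sqrt\theta$ times the second proves the claim. Lemma 1.3(1) and (3) now give
$$X_k\ge L(s,q)-\sum_{|S|\ge2}(|S|-1)\,\theta^{|S|/2}\,W^Ss^{S^c}. \tag{12}$$

For $i\ge k$, (A1) and $t_k\le u_k$ give $z_i\le u_i-cW$. Hence $X_l\le L(y+\theta W,y'+\theta W)$. Expand this quantity and $U_{l,m}=L(y+W,y'+W)$ by Lemma 1.3(2). We get
$$X_l\le\theta U_{l,m}+cL(y,y')-\sum_{|S|\ge2}\big(\theta-\theta^{|S|}\big)W^SL_{S^c}(y,y'). \tag{13}$$
Here $L_{S^c}(y,y')\ge s^{S^c}$. By the arithmetic–geometric mean inequality,
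$$\theta-\theta^N=c(\theta+\dots+\theta^{N-1})\ge c(N-1)\theta^{N/2}.$$
So (12) and (13) yield
$$X_l-cX_k\le\theta U_{l,m}+c\big(L(y,y')-L(s,q)\big).$$
Finally, Lemma 1.3(1) and (2) give
$$L(y,y')-L(s,q)\le\sum_SW^S\big(L_{S^c}(y,y')-L_{S^c}(s,q)\big)=U_{l,m}-L(s+W,t_k)\le U_{l,m}-T_{k,m}.$$
Since $\theta+c=1$, part 2 follows. ∎

**Lemma 2.2.** *If $z^1,\dots,z^p\in\mathbb R^n$ have admissible coordinate sequences, then so do the vectors $\eta^1,\dots,\eta^p$ defined by (7).*

*Proof.* Fix $i$ and put $\xi_l=b_i+g_i(z^{l-1})+Dg_i(z^{l-1})(z^l-z^{l-1})$. By (1), the sequence $(\eta_i^l)_l$ lies in the symmetric convex hull of $\xi$ and the coordinate sequences of $z$. It suffices to show that $\xi$ is admissible.

The sequence $\xi_l-b_i$ is a combination of sequences $X_l$ as in Lemma 2.1. Those of degree $m$ have total absolute weight at most $\mu_m$. Also $|b_i|\le\theta$. For $1\le k<l$, Lemmas 2.1, 1.1 and 1.2 give
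$$|\xi_k-c\xi_l|\le\theta^2+c\theta=\theta,\qquad |\xi_l-\xi_k|\le c\sqrt2=\theta,$$
$$|\xi_l-c\xi_k|\le\Gamma(u_{l-1},u_l)+\sum_m\mu_m\varepsilon_{l,m}-c\,\Gamma(t_{k-1},t_k)\le u_l-ct_k .$$
We have $|\xi_1|\le u_1$. Since $X_1=T_{1,m}=0$, part 2 of Lemma 2.1 with $k=1$ likewise gives $|\xi_l|\le u_l$ for $l\ge2$. This proves (A1), (A2), and (A3) for $l\le2$. For $l\ge3$,
$$|\xi_l|\le\Gamma(v_{l-1},v_l)+\sum_m\mu_m\varepsilon'_{l,m}\le v_l.\qquad∎$$

The next lemma is the reason why the size of $\phi$ plays no role.

**Lemma 2.3.** *Let $(\eta_1,\dots,\eta_p)$ be an admissible real sequence. Put $z_0=0$ and $z_l=\Psi(z_{l-1},\eta_l)$. Then $(z_1,\dots,z_p)$ is admissible.*

*Proof.* Suppose the interval spanned by $\eta_1,\dots,\eta_p$ contains $0$. By Lemma 1.4(1) it contains every $z_l$, and its length is at most $\theta$. The lemma follows in this case.

Otherwise we may assume by symmetry that $\eta_l>0$ for all $l\ge1$. Then $z_l>0$ for $l\ge1$. Put $D_0=0$ and
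$$D_l=\eta_l-z_l=\varphi(z_{l-1})+\varphi'(z_{l-1})(z_l-z_{l-1}).$$
By convexity, $D_l\le\varphi(z_l)$.

Fix $l$, and let $j\le l$ be the last index with $z_j>z_{j-1}$. Then $z_l\le z_j$ and $D_j\ge\varphi(z_{j-1})\ge0$. In particular $z_l\le\eta_j\le v_j\le v_l$, which is (A3).

If $z_k\le z_{j-1}$, then $D_k\le\varphi(z_k)\le D_j$, so
$$z_l-cz_k\le\eta_j-c\eta_k,\qquad z_l-z_k\le\eta_j-\eta_k .$$
If $z_k>z_{j-1}$, the same argument with $j-1$ in place of $k$ gives
$$z_l-cz_k\le\eta_j-c\eta_{j-1}\le\theta,\qquad z_l-z_k\le\eta_j-\eta_{j-1}\le\theta .$$
The right side of (A1) is nondecreasing in $l$, and $cz_k-z_l\le c<\theta$. So (A1) and (A2) hold. ∎

**Proposition 2.4.** *All the Newton iterates exist, and their coordinate sequences are admissible. In particular $\|z^p\|\le1$.*

*Proof.* Assume the statement for $z^1,\dots,z^{p-1}$. By (5), the iterate $z^p$ exists and is the unique solution of (6) and (7).

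Let $Y$ be the set of $y\in\mathbb R^n$ such that $z^1,\dots,z^{p-1},y$ has admissible coordinate sequences. It is nonempty, compact and convex. Define $\eta(y)$ by (7) with $y$ in place of $z^p$. By Lemmas 2.2 and 2.3, the affine map
$$y\longmapsto\big(\Psi_i(z_i^{p-1},\eta_i(y))\big)_i$$
sends $Y$ into itself. Its Lipschitz constant is at most $\max_i(\kappa+A_{ii}-1)/A_{ii}=1-2\delta<1$. It therefore has a fixed point in $Y$, and this fixed point is $z^p$. ∎

It remains to show that the oscillations die out.

**Lemma 2.5.** *Assume $\varphi'\le K$ on $[-1,1]$. Let $(z_l)_{l\ge p}$ be a sequence in $[-1,1]$ of diameter at most $\Omega$. Suppose that $z_l=\Psi(z_{l-1},\eta_l)$ and $\eta_l\in[\eta_-,\eta_+]$ for $l>p$, where $\eta_+-\eta_-\le(1-2\delta)\Omega$. Then $(z_l)_{l\ge p+\tau}$ has diameter at most $(1-\delta)\Omega$.*

*Proof.* Assume $\Omega>0$. Write $\tau=2\tau_1+2$, so that $K\vartheta^{\tau_1}\le\delta/2$.

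Suppose first that $[\eta_-,\eta_+]$ is within distance $\delta\Omega/2$ of $0$. Let $J$ be the interval spanned by $0$, $\eta_-$ and $\eta_+$. By Lemma 1.4(1), $z_l$ lies in the convex hull of $J$ and $\vartheta^{l-p}z_p$. Hence $\operatorname{dist}(z_l,J)\to0$, and so $\operatorname{dist}(z_p,J)\le\Omega$. For $l\ge p+\tau$, all the $z_l$ thus lie in one interval of length at most
$$(1-3\delta/2)\Omega+\vartheta^\tau\Omega\le(1-\delta)\Omega .$$

Otherwise we may assume by symmetry that $\eta_->\delta\Omega/2$. By Lemma 1.4(1), if $z_l<0$ then $z_{l+1}\ge\vartheta z_l$, and $z_{l+1}>0$ as soon as $K|z_l|<\eta_-$. So the sequence has a nonnegative term, which forces $z_p\ge-\Omega$. The first such term then has index at most $p+\tau_1+1$.

Let $\zeta$ be as in Lemma 1.4(2). For $l\ge p+\tau_1+2$ we have $z_l\ge\zeta$, and the numbers $y_l=(z_l-\zeta-\eta_++\eta_-)_+$ satisfy $y_{l+1}\le\vartheta y_l$. They tend to $0$, so none of them exceeds $\Omega$. For $l\ge p+\tau$ we conclude that
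$$\zeta\le z_l\le\zeta+\eta_+-\eta_-+\delta\Omega.\qquad∎$$

Let $\Omega_p$ be the diameter of $\{z^l:l\ge p\}$. By (A2), $\Omega_1\le\theta$. By Lemma 1.3(4), the diameter of $\{\eta_i^l:l>p\}$ is at most
$$\frac{\kappa+A_{ii}-1}{A_{ii}}\,\Omega_p\le(1-2\delta)\Omega_p .$$
Lemma 2.5 gives
$$\Omega_{p+\tau}\le(1-\delta)\Omega_p\qquad(p\ge1). \tag{14}$$
Thus $z^p$ converges to a point $z^*$. Passing to the limit in $F(z^p)=-DF(z^p)(z^{p+1}-z^p)$ gives $F(z^*)=0$. This zero is simple by (5). Part 1 of the main theorem is proved. ∎

## 3. Complexity

We keep the normalization $r=1$. Since $\|z^p-z^*\|\le\Omega_p$ and $\Omega_1\le\beta$, the first bound of part 2 follows from (14).

On the unit cube,
$$\|D^2F\|\le\sum_m m(m-1)\mu_m+(d-1)K\le(d+1)K,$$
because the sum equals $2\rho/(1-\rho)^3<2$. Taylor's formula and (5) give
$$\|z^{p+1}-z^*\|\le\frac{(d+1)K}{2(1-\kappa)}\,\|z^p-z^*\|^2 .$$
Undoing the scaling proves part 2. ∎

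**Corollary 3.1.** *Under the hypotheses of the main theorem, with $A=I$ and $h\le h_0$, an error of at most $\epsilon r$, where $0<\epsilon\le1/4$, is reached after*
$$O\big(d\log^2(2dK)+\log\log(1/\epsilon)\big)$$
*steps. The implied constant is absolute, and in particular does not depend on $n$.*

*Proof.* Here $\kappa<0.95$. Use the first bound of part 2 until the error is below $(1-\kappa)r/(2dK)$, and then use the second. ∎

## 4. Set of unicity of the solution

We again take $r=1$. The polynomial $\Lambda$ is concave on $[0,\infty)$, and $\Lambda(1)>1-\theta-c=0$. Hence $l^+>1$, and $\Lambda>0$ on $[1,l^+)$.

Let $F(z)=0$, and choose $i$ with $|z_i|=\|z\|$. The number $\phi_i(z_i)$ is zero or has the sign of $z_i$. So (1) gives
$$\|z\|\le|(Az)_i+\phi_i(z_i)|\le\beta+\sum_m\sigma_m\|z\|^m,$$
that is, $\Lambda(\|z\|)\le0$. A zero with $\|z\|<l^+$ therefore lies in the unit cube.

For $z,z'$ in this cube, look at a coordinate where $|z_i-z_i'|$ is largest. Since $\phi_i$ is nondecreasing, we get
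$$\|F(z)-F(z')\|\ge(1-\kappa)\|z-z'\|.$$
So $F$ is injective on the cube, which proves part 3. ∎

For $M=DP(x^0)^{-1}$, we have $\Lambda(t)\ge\bar L(x^0,t)$ for $t\ge0$, where $\bar L$ is the polynomial of [13]. Our radius is therefore at least the radius $l^+(x^0)$ defined there, and it does not depend on $\phi$.

## 5. Optimality

Part 1 of the next proposition uses a truncation of the classical extremal function of [12].

**Proposition 5.1.**

1. *For every $h>h_*$, there is a polynomial in one variable that satisfies (3) at $x^0=0$ and has no real zero.*

2. *Fix $i$, a monomial $z^\nu$ of degree at least two, and a sign $s$. Exclude the case where $s=+1$ and $z^\nu$ is an odd power of $z_i$. For every $h>0$, there are $C>0$, a vector $b$ with $\|b\|=1$, and a quadratic map $g$ with $\sigma_2\le h$, such that Newton's method for*
$$P(z)=z+sCz^\nu\mathbf e_i-b-g(z),\qquad x^0=0,$$
*meets a singular Jacobian at $x^1$.*

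*Proof.* (1) Take $P(x)=x-h-\sum_{m=2}^dx^m$ with $d$ even. It is negative outside $[0,1]$. On $[0,1]$, the maximum of $x-\sum_{m=2}^dx^m$ decreases to $3-2\sqrt2$ as $d\to\infty$. So $P<0$ everywhere for large $d$.

(2) We have $x^1=b$. If $z^\nu=z_i^k$, take $g=0$, $C=1/k$, and $b_i=\pm1$ with $sb_i^{k-1}=-1$.

Otherwise choose $j\ne i$ with $\nu_j>0$. Take $g(z)=-shz_i^2\mathbf e_j$, let $b_j=\epsilon\in(0,1)$, and let all other entries of $b$ equal $1$. Then
$$\det DP(b)=1+C\epsilon^{\nu_j-1}(s\nu_i\epsilon-2h\nu_j).$$
For small $\epsilon$, this vanishes for some $C>0$. ∎

Thus no further signed monomial can be exempted from (3), even at the price of a smaller universal constant.

**Example 5.2.** Let all $b_i\ne0$, and let $g$ satisfy (3) with $h\le h_*$. Consider
$$P_i(x)=x_i+Cx_i^3-b_i-g_i(x),\qquad x^0=0 .$$
The main theorem applies for every $C\ge0$.

Let $C\to\infty$. The matrix $\frac16D^3P(0)(b,b,\cdot)$ equals $C\operatorname{diag}(b_i^2)+O(1)$, and its spectral radius is a lower bound for $\alpha(P,x^0)^2$. So Smale's $\alpha(P,x^0)$ tends to infinity, uniformly over all norms on $\mathbb R^n$.

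For each fixed $p\ge1$, we have $x^p\to(2/3)^{p-1}b$ and
$$\tfrac12DP(x^p)^{-1}D^2P(x^p)(x^{p+1}-x^p,\cdot)\longrightarrow-\tfrac13I .$$
For large $C$ this matrix has spectral radius above $1/4$, so all its operator norms exceed $1/4$. But the criteria of Kantorovich, Smale and Wang–Han force this norm to be at most $1/4$ at their starting point and at all later iterates. The same holds for any majorant $f$ of the second derivative with $f''$ nondecreasing, because $ff''\le f'^2/2$ to the left of the first root of $f$.

Hence, given $p_0$, all these criteria fail in every norm at each of $x^0,\dots,x^{p_0}$ once $C$ is large, while (3) continues to hold. The limit $x^p\to(2/3)^{p-1}b$ also shows that no doubly exponential error bound can hold uniformly in $\phi$.

## References

[1] A. Baluev, On the method of Chaplygin (in Russian), Dokl. Akad. Nauk SSSR 83 (1952) 781–784.

[2] V. Casulli and P. Zanolli, Iterative solutions of mildly nonlinear systems, J. Comput. Appl. Math. 236 (2012) 3937–3947.

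[3] O.P. Ferreira and B.F. Svaiter, Kantorovich's majorants principle for Newton's method, Comput. Optim. Appl. 42 (2009) 213–229.

[4] W. Kahan, No period two implies convergence, or why use tangents when secants will do?, Memorandum UCB/ERL M79/61, University of California, Berkeley (1979).

[5] L.V. Kantorovich and G.P. Akilov, *Functional Analysis*, 2nd ed. (Pergamon, Oxford, 1982).

[6] G. Lecerf and J. Saadé, A short survey on Kantorovich-like theorems for Newton's method, hal-01196890 (2015).

[7] K. Lee, A posteriori certification of homotopy paths, arXiv:2612.45168.

[8] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables* (Academic Press, New York, 1970).

[9] S. Smale, Newton's method estimates from data at one point, in: *The Merging of Disciplines* (Springer, New York, 1986) 185–196.

[10] L. Thorlund-Petersen, Global convergence of Newton's method on an interval, Math. Methods Oper. Res. 59 (2004) 91–110.

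[11] X. Wang, Convergence of Newton's method and inverse function theorem in Banach space, Math. Comp. 68 (1999) 169–186.

[12] X. Wang and D. Han, On dominating sequence method in the point estimate and Smale's theorem, Sci. China Ser. A 33 (1990) 135–144.

[13] J.-C. Yakoubsohn, A universal constant for the convergence of Newton's method and an application to the classical homotopy method, Numer. Algorithms 9 (1995) 223–244.
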